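# Exact Convergence Criteria for Projection Methods on Uniformly Convex Expandable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many nonconvex feasibility problems involve sets which are unions of convex pieces. Chrétien and Bondon proved strong convergence of an extrapolated block projection method when the pieces are uniformly convex with a common modulus $b$, and the pieces active at step $n$ share a point $z_n$ with $\sum|z_{n+1}-z_n|<\infty$. We keep the assumption that the active pieces intersect, allow one set to have merely convex pieces, and determine what is needed of $(z_n)$. The iterates converge strongly to a solution if and only if $(z_n)$ can be chosen strongly convergent. For parallel steps with sufficient decrease and weights of bounded variation, such as averaged projections, no condition on $(z_n)$ is needed when $\log b$ is integrable at zero. After a quadratic regularisation of $b$, this threshold is exact: for every other modulus, averaged projections can accumulate on a whole circle. For these parallel methods we also obtain the optimal rate for moduli of power type.

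**Keywords:** projection methods; nonconvex sets; uniformly convex sets; strong convergence; error bounds

## 1. Introduction

### 1.1. Background and Goal

Let $(S_i)_{i\in I}$, $I=\{1,\dots,m\}$, be subsets of a real Hilbert space $\mathcal H$. We assume that they are proximinal, i.e., that every point has a nearest point in each of them. In particular, they are closed. We look for a point of $S=\bigcap_{i\in I}S_i$ by successive projections.

For convex sets, strong convergence may fail [6,7], and uniform convexity is a classical way of restoring it [3–5]. Finite unions of convex sets are studied in [8–11]. For general closed sets, convergence of averaged projections is obtained in [12] by assuming a Kurdyka–Łojasiewicz inequality. Infinite unions of convex sets can behave badly: Bauschke and Noll [8] constructed two such sets for which alternating projections accumulate on a circle.

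Chrétien and Bondon studied arbitrary unions of convex sets in [2], and proved a strong convergence theorem for unions of uniformly convex sets in [1]. That theorem assumes an auxiliary sequence of bounded variation attached to the whole trajectory, which is hard to verify in advance. Our goal is to find the exact substitute for this assumption and to decide when it can be deleted.

### 1.2. Preliminaries on Expansions and Moduli

We write $\langle\cdot\mid\cdot\rangle$, $|\cdot|$ and $d$ for the scalar product, norm and distance, and $B(x,\rho)$ for a closed ball. A *modulus* is a nondecreasing function $b:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$.

**Definition 1.** A convex set $C$ is *$b$-uniformly convex* if $B((x+y)/2,b(|x-y|))\subset C$ for all $x,y\in C$. An *expansion* of a set is a family of convex sets, of any cardinality, whose union is that set. Its members are called *pieces*.

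An expansion of each $S_i$ is fixed throughout. With a modulus $b$ we associate, for $t,s>0$,
$$
b^*(t)=t^2\sup_{0<\tau\le t}\frac{b(\tau)}{\tau^2}\in(0,\infty],\qquad \beta(s)=\inf\{t>0: b^*(t)>s\},\qquad \omega(s)=7s+3\beta(s).
$$
Thus $b^*\ge b$, with equality when $b(t)/t^2$ is nondecreasing.

### 1.3. The Projection Algorithm

**Definition 2.** Fix $x_0\in\mathcal H$ and $\alpha,\varepsilon\in(0,1]$. At step $n$, choose a nonempty set $I_n\subset I$ and, for $i\in I_n$, a nearest point $p_{i,n}$ to $x_n$ in $S_i$. Put $u_{i,n}=p_{i,n}-x_n$, $d_{i,n}=|u_{i,n}|$ and
$$
v_n=\sum_{i\in I_n}\alpha_{i,n}u_{i,n},\qquad q_n=\sum_{i\in I_n}\alpha_{i,n}d_{i,n}^2,\qquad x_{n+1}=x_n+\lambda_nv_n. \tag{1}
$$
The parameters are always assumed to satisfy:

- **C₁′.** $\sum_{\{n:\,i\in I_n\}}\lambda_n=\infty$ for every $i\in I$.
- **C₂.** $\alpha_{i,n}\ge\alpha$ for $i\in I_n$, and $\sum_{i\in I_n}\alpha_{i,n}=1$.
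- **C₃′.** $\lambda_n\ge0$ and $\lambda_n|v_n|^2\le(2-\varepsilon)q_n$.

Conditions of the types C₁′ and C₃′ come from the convex theory [16,17]. We follow the numbering of [1], with primes marking weakened conditions. In [1], each index occurs in every window of a fixed length, $I_n$ has at least two elements, and $\lambda_n$ lies between a positive constant and $\mu_n=q_n/|v_n|^2$. The method of [1] also contains a test which may enlarge $I_n$ or stop at a point of $S$. Every run of it which does not stop is an instance of Definition 2.

For the analysis, choose for each $i\in I_n$ a piece $C_{i,n}$ of $S_i$ containing $p_{i,n}$. We call these pieces *active* and set $T_n=\bigcap_{i\in I_n}C_{i,n}$. Consider the conditions:

- **C₄.** $T_n\ne\emptyset$ for all $n$.
- **C₆.** There are $z_n\in T_n$ with $\sum_n|z_{n+1}-z_n|<\infty$.
- **C₇.** All pieces of $S_1,\dots,S_m$ are $b$-uniformly convex.
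- **C₇′.** All pieces of $S_2,\dots,S_m$ are $b$-uniformly convex.

Theorem 1 of [1] states that, for the method considered there, C₄, C₆ and C₇ imply strong convergence to a point of $S$.

**Remark 1.** The proof in [1] uses the fact that $z_n$ and $p_{i,n}$ lie in one uniformly convex piece, and we have defined $T_n$ accordingly. The definition displayed in [1] allows any convex subset of $S_i$ instead. Appendix B shows that the theorem would be false with this wider reading.

### 1.4. Contributions

Under C₄ and C₇′, we prove the following.

1. The iterates converge strongly to a point of $S$ **if and only if** some sequence $z_n\in T_n$ converges strongly (Theorem 1). This contains the theorem of [1]. For bounded $(\lambda_n)$, we also give an exact criterion which does not assume C₄.
2. For parallel steps with sufficient decrease and weights of bounded variation, **C₆ can be deleted** if $\int_0^1\log^+(1/b^*(t))\,dt<\infty$. For moduli of power type we obtain a rate whose exponent is optimal (Theorem 2 and Remark 3).
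3. This integral condition is **necessary** for such a statement, already for averaged projections onto two compact subsets of $\mathbb R^4$ (Theorem 3). Neither sufficient decrease nor the restriction on the weights can be omitted (Proposition 1).

Several ideas come from earlier work. The use of an inscribed ball is taken from [1,3,4]. The trapping argument in Theorem 1 is related to that of De Bernardi and Miglierina [13], who treat alternating projections onto two Attouch–Wets convergent sequences of convex sets; our active pieces need not converge. For convex functions, the passage from a growth bound to finite length through a Dini integral appears in [14], and is developed in [15]. For convex sets, rates of the type in Theorem 2 are known [15,19]. Theorem 3 uses the spiral of [8]; the additional work is to obtain intersecting active pieces with a prescribed modulus.

## 2. Basic Estimates

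### 2.1. An Inequality of Ottavy Type

Write $w_{i,n}=\lambda_n\alpha_{i,n}$ for $i\in I_n$. The first lemma is a variant of the estimates in [1,4].

**Lemma 1.** *Assume C₇′. For every $n$, the following hold.*

(i) *If $i\in I_n$ and $y\in C_{i,n}$, then $\langle y-p_{i,n}\mid u_{i,n}\rangle\ge0$. If moreover $i\ge2$, then $\langle y-p_{i,n}\mid u_{i,n}\rangle\ge2b(|y-p_{i,n}|)\,d_{i,n}$.*

(ii) *For all $z\in\mathcal H$,*
$$
|x_{n+1}-z|^2\le|x_n-z|^2-\sum_{i\in I_n}w_{i,n}\big(\varepsilon d_{i,n}^2+2\langle z-p_{i,n}\mid u_{i,n}\rangle\big).
$$

(iii) *If $z\in T_n$, then $|x_{n+1}-z|\le|x_n-z|$ and $q_n\le|x_n-z|\,|v_n|$.*

**Proof.** (i) The point $p_{i,n}$ is nearest to $x_n$ in the convex set $C_{i,n}$, so the first inequality is Kolmogorov's criterion. If $i\ge2$ and $d_{i,n}>0$, apply it to the point $(y+p_{i,n})/2-b(|y-p_{i,n}|)u_{i,n}/d_{i,n}$ of $C_{i,n}$.

(ii) Expand $|x_n-z+\lambda_nv_n|^2$. By C₃′ we have $\lambda_n^2|v_n|^2\le(2-\varepsilon)\sum_iw_{i,n}d_{i,n}^2$, and
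$$
\langle z-x_n\mid u_{i,n}\rangle=d_{i,n}^2+\langle z-p_{i,n}\mid u_{i,n}\rangle. \tag{2}
$$

(iii) The first assertion follows from (i) and (ii). By (i) and (2), $\langle z-x_n\mid v_n\rangle\ge q_n$, which gives the second. □

### 2.2. An Error Bound Depending Only on the Modulus

**Lemma 2.** (i) *The function $\beta$ is finite and nondecreasing, $\beta(s)\to0$ as $s\to0$, and $\beta(s)/\sqrt s$ is nonincreasing. In particular, $\omega(s)/s$ is nonincreasing.*

(ii) *Either $b^*\equiv\infty$, or $b^*(1)<\infty$. In the latter case $b^*(t)\le b^*(1)t^2$ on $(0,1]$, and $\beta>0$.*

(iii) *$\int_0^1\beta(s)\,ds/s<\infty$ if and only if $\int_0^1\log^+(1/b^*(t))\,dt<\infty$.*

**Proof.** The function $b^*(t)/t^2$ is positive and nondecreasing. Hence $b^*(\sqrt Kt)\ge Kb^*(t)$ and $\beta(Ks)\le\sqrt K\beta(s)$ for $K\ge1$, and (i) follows. For (ii), note also that $b(t)/t^2$ is bounded on compact subsets of $(0,\infty)$. Finally, $\beta(s)$ is the measure of $\{t>0:b^*(t)\le s\}$, so Tonelli's theorem gives
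$$
\int_0^1\beta(s)\frac{ds}s=\int_0^\infty\log^+\frac1{b^*(t)}\,dt .
$$
The last integrand is finite, nonincreasing, and zero for large $t$. This proves (iii). □

The next lemma is a quantitative form of the classical regularity of uniformly convex sets [3,5].

**Lemma 3.** *Let $(C_i)$ be a finite family of convex sets with nonempty intersection $T$. Suppose that all of them, with at most one exception, are $b$-uniformly convex. If $s>0$ and every $C_i$ meets $B(x,s)$, then $d(x,T)\le\omega(s)$.*

**Proof.** We first show that, for a $b$-uniformly convex set $C$,
$$
y,y'\in C,\quad |y-y'|>4s+3\beta(s)\quad\Longrightarrow\quad B\big((y+y')/2,\,s\big)\subset C. \tag{3}
$$
Let $\ell=|y-y'|$ and choose $\tau>\beta(s)$ with $\ell\ge4s+3\tau$. Since $b^*(\tau)>s$, there is $t\in(0,\tau]$ with $b(t)\tau^2/t^2>s$. The integer $k=\lfloor\ell/t\rfloor$ is at least $2\tau/t$, so $k^2b(t)>4s$.

Set $y_j=y+j(y'-y)/(2k)$ for $0\le j\le2k$. For a unit vector $e\perp y'-y$, let $\varphi_j=\sup\{\rho\ge0:y_j+\rho e\in C\}$. Two points $y_{j-1}+\rho e$ and $y_{j+1}+\rho'e$ are at least $\ell/k\ge t$ apart. Therefore
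$$
\varphi_j\ge\tfrac12(\varphi_{j-1}+\varphi_{j+1})+b(t),\qquad 0<j<2k.
$$
If some $\varphi_j$ is infinite, so is $\varphi_k$. Otherwise, $j\mapsto\varphi_j-j(2k-j)b(t)$ is concave and nonnegative at both ends. In either case $\varphi_k\ge k^2b(t)>2s$.

Thus $y_k+w\in C$ whenever $|w|\le2s$ and $w\perp y'-y$. The same is true for $w$ parallel to $y'-y$, because $\ell>4s$. Taking midpoints proves (3).

Now choose $g_i\in C_i\cap B(x,s)$. Let $g$ be the point chosen in the exceptional set, or any $g_i$ if there is no exception. Then $|g-g_i|\le2s$.

Suppose that $z\in T$ and $|z-g|>6s+3\beta(s)$. By (3), each uniformly convex $C_i$ contains $B((z+g_i)/2,s)$, and hence $(z+g)/2$. The exceptional set contains this point by convexity. So we may replace $z$ by $(z+g)/2\in T$. After finitely many replacements, $|z-g|\le6s+3\beta(s)$, and then $|z-x|\le\omega(s)$. □

## 3. A Characterisation of Strong Convergence

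We first control the steps towards $S_1$, whose pieces are only convex. Define
$$
D_n=d(x_n,S_1),\qquad a_n=w_{1,n}d_{1,n},\qquad c_n=\sum_{i\in I_n\setminus\{1\}}w_{i,n}d_{i,n},
$$
with $a_n=0$ if $1\notin I_n$. Note that $|x_{n+1}-x_n|\le a_n+c_n$.

**Lemma 4.** *There is $K\ge1$, depending only on $\alpha$ and $\varepsilon$, such that $D_{n+1}\le D_n-\frac\varepsilon4a_n+Kc_n$ for all $n$.*

**Proof.** If $1\notin I_n$, then $D_{n+1}\le D_n+c_n$. Otherwise put $w=w_{1,n}$. If $w\le2-\varepsilon/2$, then $\min\{w,2-w\}\ge\varepsilon w/4$, and so
$$
D_{n+1}\le|x_{n+1}-p_{1,n}|\le|1-w|D_n+c_n\le D_n-\tfrac\varepsilon4a_n+c_n.
$$

Suppose that $w>2-\varepsilon/2$, and let $\theta=\big((2-\varepsilon)/(2-\varepsilon/2)\big)^{1/2}<1$. By C₂, $w_{i,n}\ge\alpha w$ for $i\in I_n$. Hence C₃′ gives
$$
|x_{n+1}-x_n|^2\le(2-\varepsilon)\sum_{i\in I_n}\frac{(w_{i,n}d_{i,n})^2}{w_{i,n}}\le\theta^2\big(a_n^2+c_n^2/\alpha\big).
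$$
As $a_n-c_n\le|x_{n+1}-x_n|$, we obtain $a_n\le K_0c_n$ with $K_0=(1+\alpha^{-1/2})/(1-\theta)$. Since $D_{n+1}\le D_n+a_n+c_n$, the constant $K=1+2K_0$ works in all cases. □

We can now state the main result of this section.

**Theorem 1.** *Assume C₇′. Assume also that C₄ holds or that $(\lambda_n)$ is bounded. Then the following are equivalent.*

(i) *$(x_n)$ converges strongly to a point of $S$.*

(ii) *There is $z\in\mathcal H$ such that $\max_{i\in I_n}d(z,C_{i,n})\to0$.*

*Under C₄, they are also equivalent to:*

(iii) *There is a strongly convergent sequence $z_n\in T_n$.*

*Moreover, for $z$ as in (ii), either $x_n\to z$ or $\sum_n|x_{n+1}-x_n|<\infty$.*

**Proof.** If $x_n\to x^*\in S$, then $d(x^*,C_{i,n})\le|x^*-p_{i,n}|\le2|x^*-x_n|$. So (i) implies (ii). Clearly (iii) implies (ii).

Assume (ii). Choose positive numbers $\delta_n\to0$ and points $y_{i,n}\in C_{i,n}\cap B(z,\delta_n)$ for $i\in I_n$. Each index occurs infinitely often by C₁′, and each $S_i$ is closed, so $z\in S$. Under C₄, Lemma 3 gives $d(z,T_n)\le\omega(\delta_n)\to0$. Hence there are $z_n\in T_n$ with $z_n\to z$, which proves (iii).

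It remains to prove (i) and the last assertion. Put $r_n=|x_n-z|$. There are $L\ge1$ and $\rho_n\to0$ such that
$$
r_{n+1}\le Lr_n+\rho_n. \tag{4}
$$
Indeed, under C₄, Lemma 1(iii) gives (4) with $L=1$ and $\rho_n=2|z_n-z|$. If $(\lambda_n)$ is bounded, then $d_{i,n}\le r_n$ gives (4) with $L=1+\sup_n\lambda_n$ and $\rho_n=0$.

Fix $r>0$ and set $\eta=\min\{\varepsilon r/3,\,4b(r/3)\}$. Choose $\delta>0$ with
$$
8\delta/\varepsilon\le r,\qquad 2\delta+8K\delta/\varepsilon\le\eta/2,
$$
and then $N$ such that $\delta_n\le\delta$ and $\rho_n\le r$ for $n\ge N$. Define $V_n=r_n^2+(8\delta/\varepsilon)D_n$. Since $D_n\le r_n$,
$$
r_n^2\le V_n\le(r_n+r)^2. \tag{5}
$$

Let $n\ge N$ be such that $r_n\ge r$. For $i\in I_n$ we have $r\le d_{i,n}+|p_{i,n}-y_{i,n}|+\delta$. As $\delta\le r/3$, one of the first two terms is at least $r/3$. For $i\ge2$, Lemma 1(i) therefore yields
$$
\varepsilon d_{i,n}^2+2\langle z-p_{i,n}\mid u_{i,n}\rangle\ge\big(\varepsilon d_{i,n}+4b(|y_{i,n}-p_{i,n}|)-2\delta\big)d_{i,n}\ge(\eta-2\delta)d_{i,n}.
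$$
For $i=1$, the left side is at least $-2\delta d_{1,n}$. By Lemma 1(ii),
$$
r_{n+1}^2\le r_n^2-(\eta-2\delta)c_n+2\delta a_n.
$$
Adding $8\delta/\varepsilon$ times the inequality of Lemma 4 cancels the term in $a_n$, and we obtain
$$
V_{n+1}\le V_n-\tfrac\eta2c_n\qquad\text{whenever } n\ge N\text{ and }r_n\ge r. \tag{6}
$$

**The case $\liminf r_n=0$.** Let $r>0$ be arbitrary, and choose $n_0\ge N$ with $r_{n_0}<r$. Whenever $n\ge N$ and $r_n<r$, (4) and (5) give $V_{n+1}\le(L+2)^2r^2$. For every other $n\ge N$, (6) gives $V_{n+1}\le V_n$. By induction, $r_n^2\le V_n\le(L+2)^2r^2$ for all $n>n_0$. Since $L$ does not depend on $r$, it follows that $x_n\to z$.

**The case $\liminf r_n>0$.** Take $0<r<\liminf r_n$. Then (6) holds for all large $n$, so $\sum c_n<\infty$. Summing Lemma 4 gives $\sum a_n<\infty$. Hence $\sum|x_{n+1}-x_n|<\infty$, and $(x_n)$ has a strong limit $x^*$. For each $i\in I$,
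$$
\alpha\sum_{\{n:\,i\in I_n\}}\lambda_n\,d(x_n,S_i)\le\sum_n(a_n+c_n)<\infty.
$$
By C₁′, $d(x^*,S_i)=\lim_n d(x_n,S_i)=0$. Thus $x^*\in S$. □

**Remark 2.** Two exceptional sets cannot be allowed in C₇′. Hundal [6] constructed two intersecting closed convex sets whose alternating projections do not converge in norm. For them, (iii) holds with a constant sequence.

## 4. Removing the Condition on the Common Points

### 4.1. Parallel Projections

Theorem 1 still involves the asymptotic behaviour of the sets $T_n$. We now show that, for parallel methods, it can be enough that these sets are nonempty. Consider the conditions:

- **C₈.** $I_n=I$ for all $n$, $\sum_n\max_i|\alpha_{i,n+1}-\alpha_{i,n}|<\infty$, and the functions $f_n=\sum_i\alpha_{i,n}d(\cdot,S_i)^2$ satisfy
$$
f_n(x_{n+1})\le f_n(x_n)-\varepsilon\lambda_n|v_n|^2. \tag{7}
$$
- **C₉.** $\int_0^1\log^+(1/b^*(t))\,dt<\infty$.

Inequality (7) is automatic when $\lambda_n\le2-\varepsilon$, because
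$$
f_n(x_{n+1})\le\sum_i\alpha_{i,n}|x_{n+1}-p_{i,n}|^2=f_n(x_n)-\lambda_n(2-\lambda_n)|v_n|^2.
$$
For longer steps it is a computable test of Armijo type. In particular, C₈ holds for *averaged projections*, where $I_n=I$, $\alpha_{i,n}=1/m$ and $\lambda_n=1$.

Condition C₉ holds whenever $\log b$ is integrable on $(0,1)$, and so for all moduli of power type. If $b(t)=\exp(-t^{-a})$ near zero, with $a>0$, it holds exactly when $a<1$.

**Theorem 2.** *Assume C₄, C₇′ and C₈.*

(i) *We have $d(x_n,S)\to0$.*

(ii) *If C₉ holds, then $\sum_n|x_{n+1}-x_n|<\infty$ and $(x_n)$ converges strongly to a point $x^*\in S$.*

(iii) *If $b(t)\ge ct^\nu$ on $(0,1]$, with $c>0$ and $\nu\ge2$, then*
$$
|x_n-x^*|=O\big((\lambda_0+\dots+\lambda_{n-1})^{-1/(2\nu-2)}\big).
$$

**Proof.** Put
$$
\epsilon_n=\alpha^{-1}\max_i|\alpha_{i,n+1}-\alpha_{i,n}|,\qquad \pi_n=\prod_{k\ge n}(1+\epsilon_k)<\infty,\qquad h_n=(\pi_nq_n/\alpha)^{1/2}.
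$$
We have $q_n=f_n(x_n)$, $d_{i,n}\le h_n$ and $f_{n+1}\le(1+\epsilon_n)f_n$. Hence (7) gives
$$
h_n^2-h_{n+1}^2\ge\frac{\varepsilon\pi_n}\alpha\lambda_n|v_n|^2. \tag{8}
$$
If some $h_n$ vanishes, the sequence stays at $x_n\in S$ and there is nothing to prove. So assume that $h_n>0$ for all $n$.

Every active piece meets $B(x_n,h_n)$, and $T_n\subset S$. Lemmas 3 and 1(iii) therefore give
$$
d(x_n,S)\le d(x_n,T_n)\le\omega(h_n),\qquad |v_n|\ge\frac{q_n}{\omega(h_n)}=\frac{\alpha h_n^2}{\pi_n\omega(h_n)}. \tag{9}
$$

(i) From (8) and (9),
$$
h_n^2-h_{n+1}^2\ge\frac{\varepsilon\alpha}{\pi_0}\,\lambda_n\frac{h_n^4}{\omega(h_n)^2}. \tag{10}
$$
The sequence $(h_n)$ is nonincreasing and $\sum\lambda_n=\infty$. Hence $h_n\to0$, and (9) proves (i).

(ii) Apply (9) to only one factor $|v_n|$ in (8). This gives
$$
\varepsilon|x_{n+1}-x_n|\,\frac{h_n^2}{\omega(h_n)}\le h_n^2-h_{n+1}^2\le2h_n(h_n-h_{n+1}).
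$$
Since $\omega(s)/s$ is nonincreasing, $|x_{n+1}-x_n|\le\frac2\varepsilon\int_{h_{n+1}}^{h_n}\omega(s)\,ds/s$. Consequently,
$$
\sum_{k\ge n}|x_{k+1}-x_k|\le\frac2\varepsilon\int_0^{h_n}\omega(s)\frac{ds}s. \tag{11}
$$
The integral is finite by C₉ and Lemma 2(iii). So $(x_n)$ converges strongly, and its limit is in $S$ by (i).

(iii) Here $\beta(s)\le(s/c)^{1/\nu}$ for $s<c$, so $\omega(s)=O(s^{1/\nu})$ on $(0,h_0]$. Let $F_n=h_n^2$ and $\gamma=1-1/\nu$. By (10), $F_n-F_{n+1}\ge\kappa\lambda_nF_n^{1+\gamma}$ for some $\kappa>0$. Convexity of $t\mapsto t^{-\gamma}$ gives $F_{n+1}^{-\gamma}-F_n^{-\gamma}\ge\gamma\kappa\lambda_n$. Thus
$$
F_n\le\Big(\gamma\kappa\sum_{k<n}\lambda_k\Big)^{-1/\gamma}.
$$
By (11), $|x_n-x^*|=O(F_n^{1/(2\nu)})$, which is the stated rate. □

**Remark 3.** The exponent in (iii) is optimal. The planar sets $\{(t,y):|t|^\nu+|y\mp1|^\nu\le1\}$ have a modulus $ct^\nu$ by Clarkson's inequality. Averaged projections started at $(t_0,0)$, with $0<t_0<1$, produce points $(t_n,0)$ with $t_n>0$ and
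$$
t_n=t_{n+1}+(\phi\phi')(t_{n+1}),\qquad \phi(t)=1-(1-t^\nu)^{1/\nu}.
$$
Hence $t_n\downarrow0$. Since $(\phi\phi')(t)\sim t^{2\nu-1}/\nu$, we get $t_{n+1}^{2-2\nu}-t_n^{2-2\nu}\to(2\nu-2)/\nu$. So $t_n$ is of exact order $n^{-1/(2\nu-2)}$.

### 4.2. The Logarithmic Condition Is Exact

The next theorem shows both that Theorem 2 covers trajectories which violate C₆ and that C₉ cannot be weakened. By Lemma 2(ii), its hypothesis holds for every modulus which violates C₉. The proof uses the spindles $K(p,z,\gamma)$ and Lemmas 5 and 6 of Appendix A.

**Theorem 3.** *Let $b$ be a modulus with $b^*(1)<\infty$. There are two compact sets in $\mathbb R^4$, with expansions into $b$-uniformly convex pieces not reduced to points, and a sequence $(x_n)$ of averaged projections onto them such that:*

(i) *all projections of the iterates are unique, C₄ holds, and C₆ fails;*

(ii) *if C₉ fails, the cluster points of $(x_n)$ form a circle.*

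**Proof.** Let $e_1,\dots,e_4$ be the standard basis and $E=\operatorname{span}(e_1,e_2,e_3)$.

**The trajectory.** Put $\sigma(h)=100h^2/\beta(h/8)$ for $h>0$. By Lemma 2, $\sigma(h)/h^{3/2}$ is nondecreasing, while $\sigma(h)/h^2$ is nonincreasing and tends to infinity as $h\to0$. So we can choose $0<h_0\le\exp(-10)/50$ such that $h^2\le\sigma(h)\le h/10$ on $(0,h_0]$. Starting from $t_0=10$, define
$$
\sigma_n=\sigma(h_n),\qquad h_{n+1}=(h_n^2-2\sigma_n^2)^{1/2},\qquad t_{n+1}=t_n+\sigma_n.
$$
With $\Gamma(t)=(1+\exp(-t))(\cos t,\sin t,0,0)$, set
$$
x_n=\Gamma(t_n),\qquad p_{1,n}=x_{n+1}+h_ne_3,\qquad p_{2,n}=x_{n+1}-h_ne_3.
$$
Claims 1 and 2 below show that $h_n\to0$, that $|p_{i,n}-x_n|\le2h_n$, and that
$$
|p_{i,n}-x_k|^2\ge|p_{i,k}-x_k|^2+\tfrac18|x_n-x_k|^2\qquad\text{for all }i,n,k. \tag{12}
$$

**The active pieces.** Let $g_n=(-\sin t_n,\cos t_n,0,0)$ and $y_n=x_n+(12h_n^2/\sigma_n)g_n$. We have
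$$
\langle g_n\mid p_{i,n}-x_n\rangle=(1+\exp(-t_{n+1}))\sin\sigma_n\ge\sigma_n/2,
$$
and therefore
$$
\langle y_n-p_{i,n}\mid p_{i,n}-x_n\rangle\ge6h_n^2-4h_n^2\ge h_n|p_{i,n}-x_n|. \tag{13}
$$
The number $A_n=|y_n-p_{i,n}|$ does not depend on $i$. Since $\sigma_n\le h_n/10$, it satisfies $h_n\le A_n\le13h_n^2/\sigma_n$. Define
$$
z_n=y_n+7(-1)^nA_ne_4,\qquad K_{i,n}=K(p_{i,n},z_n,h_n).
$$
The diameter of $K_{i,n}$ is $\ell_n=\sqrt{50}A_n<100h_n^2/\sigma_n=\beta(h_n/8)$. Hence $\ell_n\to0$ and $b^*(\ell_n)\le h_n/8$. By Lemma 5, $K_{i,n}$ is $b$-uniformly convex.

By (12) and (13), Lemma 6 applies with $c=1/8$ and $L=7$. Thus $K_{i,n}\cap E=\{p_{i,n}\}$, and $p_{i,k}$ is the unique nearest point to $x_k$ in $\bigcup_nK_{i,n}$.

**Closing the sets.** Let $Z$ be the compact set of cluster points of $(x_n)$. Choose $\ell>0$ with $b^*(\ell)\le\ell/32$, and let $K_*=K(0,\ell e_4,\ell/4)$. This spindle is $b$-uniformly convex. Let $S_i$ be the union of the pieces $K_{i,n}$, $n\ge0$, and $\zeta+K_*$, $\zeta\in Z$. It is compact, because $\ell_n\to0$ and $p_{i,n}-x_n\to0$.

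The added pieces do not change the projections. Indeed, let $\zeta\in Z$ and $D=|\zeta-x_k|$. Passing to the limit in (12) along a subsequence gives $0<|p_{i,k}-x_k|^2\le\frac78D^2$. A point of $\zeta+K_*$ has the form $\zeta+s(e_4+w)$ with $s\ge0$, $w\in E$ and $|w|\le1/4$. Its squared distance from $x_k$ is at least
$$
D^2-sD/2+s^2\ge\tfrac{15}{16}D^2.
$$
So $p_{i,k}$ is the unique projection of $x_k$ onto $S_i$. As $x_{k+1}=(p_{1,k}+p_{2,k})/2$, the sequence $(x_n)$ consists of averaged projections.

**Conditions C₄ and C₆.** Each piece meets $E$ in a single point, so the only piece containing $p_{i,n}$ is $K_{i,n}$. Thus $T_n=K_{1,n}\cap K_{2,n}$. This set contains $z_n$, and C₄ holds.

Take any $z_n'\in T_n$. By Lemma 5, for $i=1,2$,
$$
z_n'=p_{i,n}+\theta_i(z_n-p_{i,n}+w_i),\qquad \theta_i\in[0,1],\quad |w_i|\le h_n.
$$
The third coordinate of $z_n'$ is at least $(1-2\theta_1)h_n$ and at most $-(1-2\theta_2)h_n$. Hence $\max_i\theta_i\ge1/2$, and
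$$
(-1)^n\langle z_n'\mid e_4\rangle\ge(7A_n-h_n)/2\ge3h_n.
$$
Every selection therefore satisfies $|z_{n+1}'-z_n'|\ge3h_n$. By Claim 1(ii), C₆ fails.

Finally, if C₉ fails, then $t_n\to\infty$ by Claim 1(iii). Since $t_{n+1}-t_n\to0$, the set $Z$ is the unit circle of $\operatorname{span}(e_1,e_2)$. □

We now prove the two claims used above.

**Claim 1.** (i) *$h_n\downarrow0$, $0.98\,\sigma_n\le\sigma_{n+1}\le\sigma_n$ and $h_n\le\exp(-t_n)/50$.*

(ii) *$\sum_nh_n=\infty$.*

(iii) *If C₉ fails, then $\sum_n\sigma_n=\infty$.*

**Proof.** (i) We have $0.98h_n^2\le h_{n+1}^2<h_n^2$. A positive limit of $(h_n)$ would bound $\sigma_n$ away from zero, which is impossible as $2\sum\sigma_n^2\le h_0^2$. The bounds on $\sigma_{n+1}$ follow from the monotonicity of $\sigma(h)$ and of $\sigma(h)/h^2$. Since $\sigma_n\ge h_n^2$,
$$
h_{n+1}^2\le h_n^2(1-2\sigma_n)\le h_n^2\exp(-2\sigma_n).
$$
So $h_n\exp(t_n)$ is nonincreasing, and it is at most $1/50$ at $n=0$.

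(ii) The products $h_n^2/h_0^2=\prod_{j<n}(1-2\sigma_j^2/h_j^2)$ have positive factors and tend to zero. Hence $\sum\sigma_j^2/h_j^2=\infty$. Moreover, $\sigma_j^2/h_j^2\le(\sigma_0^2/h_0^3)h_j$.

(iii) We have $\sigma_n^2\ge h_{n+1}(h_n-h_{n+1})$. Dividing by $\sigma_n=100h_n^2/\beta(h_n/8)$ gives
$$
\sigma_n\ge\frac{0.98}{100}\,\beta(h_n/8)\,\frac{h_n-h_{n+1}}{h_{n+1}}\ge\frac{0.98}{100}\int_{h_{n+1}}^{h_n}\beta(s/8)\frac{ds}s.
$$
Sum over $n$ and use Lemma 2(iii). □

**Claim 2.** *We have $|x_{n+1}-x_n|\le h_n$ for all $n$, and (12) holds.*

**Proof.** For $t\ge10$ and $\Delta\ge0$, the chord $\chi=|\Gamma(t+\Delta)-\Gamma(t)|$ satisfies
$$
\chi^2=\exp(-2t)(1-\exp(-\Delta))^2+2(1+\exp(-t))(1+\exp(-t-\Delta))(1-\cos\Delta).
$$
Using $\Delta^2-\Delta^4/12\le2(1-\cos\Delta)\le\Delta^2$, we obtain
$$
\chi^2\le1.01\Delta^2;\qquad \chi^2\ge0.99\Delta^2\ \text{ if }\Delta\le\tfrac14;\qquad \chi\ge\exp(-t)/5\ \text{ if }\Delta>\tfrac14. \tag{14}
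$$
The first assertion follows, since $\sigma_n\le h_n/10$. Inequality (12) says that
$$
M:=|x_{n+1}-x_k|^2-|x_{k+1}-x_k|^2+h_n^2-h_k^2\ge\tfrac18|x_n-x_k|^2.
$$
This is trivial for $k=n$. There are three other cases.

- Let $k>n$. Then $h_n^2-h_k^2\ge2\sigma_n^2$ and $|x_{k+1}-x_k|^2\le1.01\sigma_n^2$. Hence, by (14) and the Cauchy–Schwarz inequality,
$$
M\ge|x_{n+1}-x_k|^2+\tfrac12|x_{n+1}-x_n|^2\ge\tfrac13|x_n-x_k|^2.
$$

- Let $k<n$ and $\Delta:=t_{n+1}-t_k\le1/4$. Put $Q=\sum_{j=k}^{n-1}\sigma_j^2$, so that $Q\ge\sigma_k^2$ and $h_k^2-h_n^2=2Q$. By Claim 1(i),
$$
\Delta^2\ge\sigma_k^2+\sum_{j=k}^{n-1}(2\sigma_j\sigma_{j+1}+\sigma_{j+1}^2)\ge\sigma_k^2+2.9Q\ge1.3(\sigma_k^2+2Q).
$$
By (14), $M\ge0.99\Delta^2-1.01(\sigma_k^2+2Q)\ge0.2\Delta^2\ge\frac18|x_n-x_k|^2$.

- Let $k<n$ and $t_{n+1}-t_k>1/4$. By (14) and Claim 1(i), $R:=|x_{n+1}-x_k|\ge10h_k$. Then $M\ge R^2-2h_k^2\ge0.98R^2$, while $|x_n-x_k|\le R+h_n\le1.1R$. □

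### 4.3. Extrapolation and Variable Weights

For the general method, C₆ cannot simply be deleted, even when $b$ is quadratic.

**Proposition 1.** *Let $b^*(1)<\infty$. In each of the following situations, there are compact sets in $\mathbb R^3$ and a nonconstant sequence (1) of period two, with $I_n=I$, which satisfy C₄ and C₇.*

(i) *$m=2$, the weights equal $1/2$, and $\lambda_n=\mu_n=\Lambda$, where $\Lambda>2$ is prescribed.*

(ii) *$m=3$, $\lambda_n=1$, and the weights have period two.*

**Proof.** We give data in $E=\mathbb R^2$ for $n\in\{0,1\}$, with $x_1=-x_0$ and $y_1=-y_0$.

(i) Let $a=1-2/\Lambda$, $x_0=(-1,0)$ and $y_0=(2,0)$. Take
$$
p_{i,0}=\big(-a,(-1)^i\sqrt{1-a^2}\big),\qquad p_{i,1}=\big(a,(-1)^i\sqrt{1-a^2}\big).
$$
Then $v_0=-v_1=(1-a,0)$ and $q_n=2(1-a)$. So $\mu_n=\Lambda$, and (1) exchanges $x_0$ and $x_1$. Condition (a) of Lemma 6 holds for each $i$ with $c=a$.

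(ii) Let $x_0=(-2,0)$ and $y_0=(48,-50)$. Take
$$
(p_{i,0})_i=\big((3,4),(-4,-3),(-1,-33)\big),\qquad (p_{i,1})_i=\big((4,3),(-3,-4),(1,33)\big),
$$
with weights $(9,1,1)/11$ and $(1,9,1)/11$, respectively. Again (1) exchanges $x_0$ and $x_1$. Condition (a) holds with $c=1/4$.

In both cases $\langle y_n-p_{i,n}\mid p_{i,n}-x_n\rangle>0$ for all $i,n$. So conditions (b) and (c) of Lemma 6 hold with a small common $\gamma$ and a large common $\tau$. The sets
$$
S_i=\bigcup_{n=0,1}K(p_{i,n},y_n+\tau e_*,\gamma)
$$
have the required projections, and $y_n+\tau e_*\in T_n$.

Finally, scale the whole configuration by a small $\rho>0$. By Lemma 2(ii), we then have $b^*(\rho\ell)\le\rho\gamma/8$ for each of the finitely many original diameters $\ell$. Lemma 5 gives C₇. □

In Theorem 3 and Proposition 1, no point $p_{i,n}$ belongs to $S$. The stopping test of [1] is therefore never triggered, and these sequences are also runs of the method of [1].

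## 5. Applications

Theorem 2 gives a convergence statement whose hypotheses involve only the sets and the starting point.

**Corollary 1.** *Assume C₇′ and C₉. Suppose that, for some $\rho>0$, any $m$ pieces, one from each expansion, which meet a common ball of radius $\rho$ have a common point. Use $I_n=I$, fixed weights $\alpha_i\ge\alpha$ and $\lambda_n\in[\varepsilon,2-\varepsilon]$. If $\sum_i\alpha_id(x_0,S_i)^2\le\alpha\rho^2$, then $(x_n)$ has finite length and converges strongly to a point of $S$, however the nearest points are chosen.*

**Proof.** Condition C₈ holds. By (7), $\sum_i\alpha_id(x_n,S_i)^2$ is nonincreasing, so $d_{i,n}\le\rho$. The active pieces thus meet $B(x_n,\rho)$, which gives C₄. Apply Theorem 2. □

For example, let $G_1,G_2\subset\mathcal H$ be compact sets of templates, and let $S_i=G_i+B(0,\rho_i)$ be the signals within a tolerance $\rho_i>0$ of $G_i$. Suppose that $|g_1-g_2|\le\rho_1+\rho_2$ for all $g_1\in G_1$ and $g_2\in G_2$. Then every ball $B(g_1,\rho_1)$ meets every ball $B(g_2,\rho_2)$, although no point need lie in all of these balls. They have a common quadratic modulus. Hence averaged projections converge from every starting point, at the rate $O(n^{-1/2})$.

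## 6. Conclusions and Future Work

When the active pieces intersect and all sets but one have uniformly convex expansions with a common modulus, the bounded variation assumption of [1] can be replaced by convergence of the common points. The resulting criterion is necessary and sufficient. For the parallel methods satisfying C₈, the assumption can be deleted exactly for the moduli satisfying C₉.

It would be interesting to find a computable safeguard which plays the role of (7) for cyclic and block methods.

## Appendix A. Spindles

Let $\dim\mathcal H\ge2$, $p\ne z$, $\ell=|z-p|$ and $0<\gamma\le\ell$. Put $G=\ell^2/(2\gamma)$ and $R=(G^2+\ell^2/4)^{1/2}$, so that $R\le\ell^2/\gamma$. The *spindle* $K(p,z,\gamma)$ is the intersection of all closed balls of radius $R$ containing $p$ and $z$. We record the elementary properties of this classical set.

**Lemma 5.** *The spindle is closed and convex, contains $p$ and $z$, and has diameter $\ell$. Each of its points can be written as*
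$$
p+\theta(z-p+w),\qquad \theta\in[0,1],\quad w\perp z-p,\quad |w|\le\gamma.
$$
*It is uniformly convex with modulus $\gamma t^2/(8\ell^2)$. In particular, it is $b$-uniformly convex if $b^*(\ell)\le\gamma/8$.*

**Proof.** Write a point of the spindle as $p+\theta(z-p)+\rho e$, with $\rho\ge0$ and $e$ a unit vector orthogonal to $z-p$. It lies in the ball of radius $R$ centred at $(p+z)/2-Ge$, so
$$
\rho^2+2G\rho\le\theta(1-\theta)\ell^2.
$$
Hence $\theta\in[0,1]$ and $\rho\le\theta\gamma$, and the point lies in the ball with diameter $[p,z]$.

If two points of a ball of radius $R$ are at distance $t$, their midpoint is within $(R^2-t^2/4)^{1/2}\le R-t^2/(8R)$ of the centre. This gives the stated modulus. Finally, $b(t)\le t^2b^*(\ell)/\ell^2$ for $t\le\ell$. □

**Lemma 6.** *Let $\mathcal H=E\oplus\mathbb Re_*$, where $e_*$ is a unit vector orthogonal to $E$. Let $x_n,p_n,y_n\in E$ be finite or infinite sequences, with the $x_n$ pairwise distinct, and put $A_n=|y_n-p_n|$. Let $c>0$ and $L>1+2/\sqrt c$. Suppose that there are real numbers $\gamma_n,\tau_n$ such that, for all $n,k$:*

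(a) $|p_n-x_k|^2\ge|p_k-x_k|^2+c|x_n-x_k|^2$;

(b) $0<\gamma_n\le A_n$ *and* $\langle y_n-p_n\mid p_n-x_n\rangle\ge\gamma_n|p_n-x_n|$;

(c) $|\tau_n|\ge LA_n$.

*Let $K_n=K(p_n,y_n+\tau_ne_*,\gamma_n)$. Then $K_n\cap E=\{p_n\}$, and $p_k$ is the unique nearest point to $x_k$ in $\bigcup_nK_n$.*

**Proof.** By Lemma 5, a point $y\in K_n$ has the form $p_n+\theta\xi$, where $\theta\ge0$, $\xi=y_n-p_n+\tau_ne_*+w$ and $|w|\le\gamma_n$. With $D=|x_n-x_k|$, conditions (b) and (c) give
$$
\langle p_n-x_n\mid\xi\rangle\ge0,\qquad \langle x_n-x_k\mid\xi\rangle\ge-2A_nD,\qquad |\langle\xi\mid e_*\rangle|\ge(L-1)A_n.
$$
The last inequality shows that $y\in E$ only if $\theta=0$. Together with (a), the three inequalities give
$$
|y-x_k|^2\ge|p_k-x_k|^2+cD^2-4D\,\theta A_n+(L-1)^2(\theta A_n)^2.
$$
Since $c(L-1)^2>4$, the quadratic form in $(D,\theta A_n)$ is positive definite. It vanishes only when $n=k$ and $y=p_k$. □

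## Appendix B. On the Definition of the Common Points

We justify Remark 1. If arbitrary convex subsets of $S_i$ are allowed in place of pieces, then C₄ and C₆ hold, with $z_n$ constant, for all intersecting convex sets.

By [7], there are intersecting closed convex sets $A_1,A_2\subset\ell^2$ and a sequence
$$
\xi_{n+1}=\tfrac12(P_{A_1}\xi_n+P_{A_2}\xi_n)
$$
which does not converge in norm. In $\ell^2\times\mathbb R$, consider the four closed convex sets
$$
A_j^\pm=\{(\xi,t):\pm t\ge d(\xi,A_j)\},\qquad j=1,2.
$$
By Lemma 5, the spindle $K^\pm=K(0,(0,\pm1),1)$ lies in the cone $\{(\xi,t):\pm t\ge|\xi|\}$. Hence $A_j^\pm=A_j^\pm+K^\pm$, and the translates of $K^\pm$ give C₇ with $b(t)=t^2/8$.

The projection of $(\xi,0)$ onto $A_j^\pm$ is
$$
\big(\tfrac12(\xi+P_{A_j}\xi),\ \pm\tfrac12d(\xi,A_j)\big).
$$
With equal weights, it follows that $q_n\ge2|v_n|^2$. So $\lambda_n=2\le\mu_n$ is admissible in [1], and it produces $x_n=(\xi_n,0)$. The stopping test is never triggered, since this would require $\xi_n\in A_1\cap A_2$. This sequence does not converge strongly.
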